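# Covariance Matrix Estimation from Linearly-Correlated Gaussian Samples: The Exact Leading Term with a Dimension-Free Remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample covariance matrix of linearly-correlated Gaussian samples is a compound Wishart matrix $W=XBX^\top/m$. Cui, Zhang, and Liu bounded $\|W-\mathbb EW\|$ from above for symmetric shape parameters $B$. We determine this norm to leading order for every covariance matrix $\Sigma$ and every real $B$, symmetric or not. The leading term is the value of a convex program in four real variables. The relative error is $O(r^{-1/2})$, where $r$ is the effective rank of $\Sigma$. This error contains no logarithm, is uniform in the dimension, the sample size, and $B$, and cannot be improved in general. In particular, up to lower-order terms, the constants 72 and 282 of the earlier bound become the optimal constants 2 and 1, and the dimension is replaced by $r$. The method also covers non-separable correlations such as vector moving averages.

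## I. Introduction

Many procedures in array processing [2] and finance [3] start from an estimated covariance matrix, and their accuracy depends on the spectral norm of the estimation error.

For $m$ independent Gaussian samples with covariance matrix $\Sigma\in\mathbb R^{n\times n}$, this error is well understood. Koltchinskii and Lounici [4] found its order in terms of the effective rank $r=\operatorname{tr}\Sigma/\|\Sigma\|$. Han [5] found its value up to a factor $1+O(r^{-1/2})$, and Stojnic [6] gave a closed form for its limit when $m$ and $n$ are proportional.

Less is known for correlated samples. If the correlation is described by a symmetric shape parameter $B$, Cui, Zhang, and Liu [1, Theorem 1] proved that the sample covariance matrix $W$ satisfies

$$\mathbb E\|W-\mathbb EW\|\le\frac{72\|B\|_F\sqrt n+282\|B\|n}{m}\|\Sigma\|.\tag{1}$$

They later obtained the same order for sub-Gaussian samples [7]. These bounds do not identify the leading term. The free probability methods of [8], [9] can identify it, but their remainder decays more slowly than Han's and involves the logarithm of the ambient dimensions. This suggests the following question:

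*Can the error be computed up to a factor $1+O(r^{-1/2})$ whatever the shape parameter is?*

We show that it can. We give two-sided bounds, in expectation and in probability, for all real $B$. The same argument treats samples whose spatial and temporal correlations do not separate.

Section II describes the model. Section III states the results, compares them with earlier work, and gives examples. Section IV concludes, and the main proofs are in the appendices.

## II. Problem Formulation

Let $X=[x_1,\dots,x_m]$ have independent $\mathcal N(0,\Sigma)$ columns, where $\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_n>0$. The correlated samples $Y=X\Lambda$ have sample covariance matrix

$$W=\frac1mXBX^\top,\qquad \mathbb EW=\frac{\operatorname{tr}B}{m}\Sigma,$$

with $B=\Lambda\Lambda^\top$. We allow any nonzero $B\in\mathbb R^{m\times m}$, so that lagged covariances are included.

We study $W$ within a larger class of matrices. Let $G\in\mathbb R^{n\times m}$ have independent standard Gaussian entries, and let

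$$H(G)=A+\sum_{a,b=1}^KL_aGB_{ab}G^\top L_b^\top.\tag{2}$$

Here $A\in\mathbb R^{d\times d}$ and $\mathcal B=(B_{ab})\in\mathbb R^{Km\times Km}$ are symmetric, $\mathcal B\ne0$, and $L=[L_1,\dots,L_K]\in\mathbb R^{d\times Kn}$. We assume throughout that $LL^\top\succ0$ and that $L_1,\dots,L_K$ are linearly independent.

For a $K\times K$ matrix $C$, write $\bar C=C\otimes I$, where $I$ has size $m$ or $n$ as the context requires. For a matrix $M$ with $K\times K$ square blocks, write $\tau(M)=(\operatorname{tr}M_{ab})_{a,b}$. Put

$$\Phi(T)=L\bar TL^\top,\qquad\Phi^*(Z)=\tau(L^\top ZL).$$

The maps $\Phi$ and $\Phi^*$ are adjoint, and $\tau,\Phi,\Phi^*$ preserve the semidefinite order. For $\bar C\succ\mathcal B$, put

$$\mathcal B_C=\mathcal B+\mathcal B(\bar C-\mathcal B)^{-1}\mathcal B=\bar C(\bar C-\mathcal B)^{-1}\bar C-\bar C.\tag{3}$$

**Definition 1 (Edge).** A pair $(z,C)$, with $z\in\mathbb R$ and $C\succ0$, is *admissible* if

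$$\bar C\succ\mathcal B,\qquad D:=zI-A-\Phi(\tau(\mathcal B_C))\succ0,\qquad\Phi^*(D^{-1})\prec C^{-1}.$$

The *edge* $\rho(A,L,\mathcal B)$ is the infimum of $z$ over admissible pairs.

Formulas of this type describe spectral edges of free operators. They are due to Lehner [11] and were developed for quadratic models in [12], [13]. Our contribution is the accuracy with which the edge describes a finite Gaussian matrix. The benchmark is the following result for independent samples.

**Proposition 1 (Han [5]).** *Let $B=I_m$. There is a quantity $E_*$, given by the expected supremum of an explicit auxiliary random process, such that*

$$\left|\frac{\mathbb E\|W-\Sigma\|}{\|\Sigma\|E_*}-1\right|\le\frac{c}{\sqrt r},$$

*where $c$ is an absolute constant. Moreover, $\mathbb E\|W-\Sigma\|\le(1+c/\sqrt r)(2\sqrt{r/m}+r/m)\|\Sigma\|$.*

## III. Estimation Error for Linearly-Correlated Gaussian Samples

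We first state the result for compound Wishart matrices. We then turn to model (2) and its consequences for estimation.

### A. Concentration of the Compound Wishart Matrix

In (2), take $K=2$ and

$$L=I_2\otimes\Sigma^{1/2},\qquad\mathcal B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad A=-\tau(\mathcal B)\otimes\Sigma.\tag{4}$$

With $X=\Sigma^{1/2}G$, we have $\lambda_{\max}(H(G))=m\|W-\mathbb EW\|$. Let $\rho$ be the edge of (4). Writing $h(C)=\tau(\mathcal B(\bar C-\mathcal B)^{-1}\mathcal B)$, it is the infimum of all $z$ for which some $2\times2$ matrix $C\succ0$ satisfies

$$\bar C\succ\mathcal B,\qquad zI\succ\sigma_1h(C),\qquad\sum_{i=1}^n\sigma_i\,C\big(zI-\sigma_ih(C)\big)^{-1}C\prec C.\tag{5}$$

The map $(J,M)\mapsto J^\top M^{-1}J$ is jointly convex and decreasing in $M\succ0$ (Fact 2 below). Hence $h$ is convex, and (5) defines a convex set of pairs $(z,C)$.

**Theorem 1.** *Let $\Sigma\succ0$, let $B\neq0$ be any real $m\times m$ matrix, and put $\nu=(\|B\|_F+\|B\|\sqrt r)\|\Sigma\|$. For every $\delta\ge0$, with probability at least $1-\frac12e^{-\delta^2/2}$,*

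$$\Big|\,\|W-\mathbb EW\|-\frac\rho m\Big|\le\frac{(70+5\delta)\nu+\delta^2\|B\|\|\Sigma\|}{m}.$$

*In expectation,*

$$\Big|\,\mathbb E\|W-\mathbb EW\|-\frac\rho m\Big|\le\frac{63\nu}{m}\le\frac{126}{\sqrt r}\cdot\frac\rho m.\tag{6}$$

*The leading term satisfies*

$$\max\{\|B\|_F\sqrt r,\ \|B\|r\}\le\frac{\rho}{\|\Sigma\|}\le2\|B\|_F\sqrt r+\|B\|r.\tag{7}$$

*Proof.* See Appendix A. ∎

*Remark 1 (Constants).* By (6) and (7),

$$\mathbb E\|W-\mathbb EW\|\le\frac{(2\sqrt r+63)\|B\|_F+(r+63\sqrt r)\|B\|}{m}\|\Sigma\|.\tag{8}$$

Since $1\le r\le n$, this is smaller than (1) for all $n$, $m$, $\Sigma$, and $B$. Example 1 shows that the leading constants 2 and 1 are optimal. Example 3 shows that the order $r^{-1/2}$ in (6) is optimal. The constant 63 has not been optimized, so the lower bound in (6) is informative only for large $r$.

*Remark 2 (Symmetric $B$).* If $B$ is symmetric with eigenvalues $b_j$, the program becomes scalar. For $c>\max\{0,\lambda_{\max}(B)\}$, let $z(c)$ be the unique root $z>\sigma_1h(c)$ of

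$$\sum_{i=1}^n\frac{\sigma_i}{z-\sigma_ih(c)}=\frac1c,\qquad\text{where } h(c)=\sum_{j=1}^m\frac{b_j^2}{c-b_j}.\tag{9}$$

Put $\rho_+(B)=\inf_cz(c)$. Then $\rho=\max\{\rho_+(B),\rho_+(-B)\}$.

Indeed, an orthogonal change of basis in $\mathbb R^2$ turns $\mathcal B$ into $\operatorname{diag}(B,-B)$. The convex set (5) is then invariant under conjugation of $C$ by $\operatorname{diag}(1,-1)$. Averaging makes $C$ diagonal, and (5) splits into the two scalar problems. If $B\succeq0$, then $\rho=\rho_+(B)$, because replacing $B$ by $-B$ decreases $h(c)$.

*Remark 3 (Earlier bounds).* For $B=I_m$, (6) has the accuracy of Proposition 1. For general $B$, the bounds of [7], [15] are upper bounds that do not give the leading constant.

The closest two-sided result for correlated samples is [9, Theorem 2.5]. It covers arbitrary Gaussian sample matrices, and hence every $B\succeq0$. For $\Sigma=I_n$, $m=n=\operatorname{tr}B$, and $\|B\|=O(1)$, its relative error is $O(n^{-1/4}\log^{3/4}n)$, whereas (6) gives $O(n^{-1/2})$. Its logarithm also depends on the ambient dimensions rather than on $r$. Indefinite matrix-valued weights are treated asymptotically in [13], [14].

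Collins and Yamagishi [16] obtain a logarithm-free bound for linear GUE models with positive semidefinite matrix coefficients. Their bound is one-sided, and they show that the Gaussian comparison behind it fails for signed coefficients. The matrix $\mathcal B$ in (4) is always indefinite.

*Remark 4 (Method).* We extend the edge to a function of a time $t$ and a matrix $G$. After at most $K^2+K+1$ directions are removed from the Laplacian, this function nearly solves the heat equation. A maximum principle then compares it with the expected largest eigenvalue. Interpolation between Gaussian and free models comes from [8], [17], resolvent barriers from [18], and partial Laplacians of this kind appear in the level set method of [19]. The proof itself uses no free probability.

### B. Covariance Matrix Estimation under General Linear Correlation

**Theorem 2.** *Let $H=H(G)$ be as in (2), and put $\mu=\|L\|(\|L\|\|\mathcal B\|_F+\|L\|_F\|\mathcal B\|)$. For every $\delta\ge0$, with probability at least $1-\frac12e^{-\delta^2/2}$,*

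$$|\lambda_{\max}(H)-\rho(A,L,\mathcal B)|\le(30K^2+4\sqrt K\delta)\mu+\delta^2\|L\|^2\|\mathcal B\|.$$

*Moreover, $\operatorname{Var}\lambda_{\max}(H)\le5K\mu^2$ and*

$$|\mathbb E\lambda_{\max}(H)-\rho(A,L,\mathcal B)|\le26K^2\mu.$$

*Proof.* See Appendix A. ∎

The remainder does not depend on $A$, so the bias of an estimator can be included in the leading term. We apply this to sums of separable models, whose spectral distribution is studied in [10].

**Corollary 1.** *Let $Y=\sum_{a=1}^KL_aG\Lambda_a$ with $\Lambda_a\in\mathbb R^{m\times N}$, and let $\hat\Sigma=YY^\top/N$. Let $\Sigma_*$ be any symmetric $d\times d$ matrix. Put $\mathcal B=(\Lambda_a\Lambda_b^\top)_{a,b}$ and $\rho^{\pm}=\rho(\mp N\Sigma_*,L,\pm\mathcal B)$. Then*

$$\Big|\,\mathbb E\|\hat\Sigma-\Sigma_*\|-\frac{\max\{\rho^+,\rho^-\}}N\Big|\le\frac{29K^2\mu}N.$$

*Proof.* Let $\lambda_\pm=\lambda_{\max}(\pm N(\hat\Sigma-\Sigma_*))$, so that $N\|\hat\Sigma-\Sigma_*\|=\max\{\lambda_+,\lambda_-\}$. Since $2\max\{x,y\}=x+y+|x-y|$, any two random variables with variances at most $s^2$ satisfy

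$$0\le\mathbb E\max\{\lambda_+,\lambda_-\}-\max\{\mathbb E\lambda_+,\mathbb E\lambda_-\}\le s.\tag{10}$$

Apply Theorem 2 to $\lambda_\pm$ and take $s=\sqrt{5K}\mu$. ∎

The case $K=1$ is the estimation problem of [1, Theorem 2]. A vector moving average of order $q$ has $K\le q+1$. Since $\Sigma_*$ is arbitrary, the corollary also gives the error of the shrinkage estimator $s\Sigma_0+(1-s)\hat\Sigma$ for fixed $\Sigma_0$ and $s<1$.

### C. Examples

*Example 1 (Independent samples).* Let $B=I_m$ and $\Sigma=I_n$. By (9),

$$\rho=\min_{c>1}\Big(nc+\frac m{c-1}\Big)=2\sqrt{mn}+n,$$

so the upper bound in (7) is attained. Let $n\to\infty$, first with $m/n\to\infty$ and then with $m/n\to0$. By (6), neither leading constant in (8) can be decreased.

*Example 2 (Partially correlated samples).* Let $\rho_\infty(\Sigma)$ be the infimum over $c>0$ of the root in (9) with $h(c)=1/c$. For every $B\succeq0$,

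$$\|B\|_F\,\rho_\infty(\Sigma)\le\rho\le\|B\|_F\,\rho_\infty(\Sigma)+\|B\|\operatorname{tr}\Sigma.\tag{11}$$

The lower bound follows from $h(c)\ge\|B\|_F^2/c$ and scaling. For the upper bound, note that $h(c+\|B\|)\le\|B\|_F^2/c$. By Cauchy–Schwarz, the reciprocal of the left side of (9) has derivative at least $1/\operatorname{tr}\Sigma$ in $z$. Hence increasing $z$ by $\|B\|\operatorname{tr}\Sigma$ compensates for increasing $c$ by $\|B\|$.

Now let $B_{ij}=\theta^{|i-j|}$ with $\theta\in(0,1)$ fixed. Then $\mathbb EW=\Sigma$, $\|B\|\le\frac{1+\theta}{1-\theta}$, and $\|B\|_F^2/m\to\frac{1+\theta^2}{1-\theta^2}$ [1, Example 2]. If $r\to\infty$ and $r/m\to0$, then (6), (7), and (11) give

$$\frac{\mathbb E\|XBX^\top/m-\Sigma\|}{\mathbb E\|XX^\top/m-\Sigma\|}\longrightarrow\sqrt{\frac{1+\theta^2}{1-\theta^2}}.$$

This factor appears in the upper bound of [1]. It is the exact cost of the correlation, whatever the spectrum of $\Sigma$.

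*Example 3 (Totally correlated samples).* Let $B$ be the all-one matrix and $\Sigma=I_n$. Then $W=gg^\top$ for a standard Gaussian vector $g$, so $\|W-\mathbb EW\|$ is within 1 of $\|g\|_2^2$. It has mean $n+O(1)$ and fluctuations of order $\sqrt n$. On the other hand, $\rho/m=n+2\sqrt n$ and $\nu/m=1+\sqrt n$. The remainder in (6) is therefore attained up to a constant. No other deterministic centering could improve its order in the tail bound.

*Example 4 (Lagged covariance).* Let $W=\frac1m\sum_{j<m}x_jx_{j+1}^\top$, so that $B$ is the shift matrix. It is orthogonally similar to both $-B$ and $B^\top$. Hence (5) is invariant under conjugation of $C$ by $\operatorname{diag}(1,-1)$ and by the coordinate swap. Averaging gives $C=cI$, so $\rho$ is the infimum over $c>1$ of the root in (9) with

$$h(c)=\frac{(m-1)c}{c^2-1}.$$

For $\Sigma=I_n$ and $m-1=n$, this gives $\rho/n=3\sqrt3/2$, in agreement with the known limit [20].

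## IV. Conclusion

We have computed the spectral norm error of a compound Wishart matrix up to a factor $1+O(r^{-1/2})$, uniformly over all scale and shape parameters. The order of the remainder and the leading constants in (8) are optimal. We do not know the best dependence on $K$ in Theorem 2. It would also be useful to know which non-Gaussian samples admit the same expansion for every shape parameter.

## Appendix A: Proof of Theorems 1 and 2

Replacing $(A,L,\mathcal B)$ by $(s^2s'A,sL,s'\mathcal B)$, with $s,s'>0$, multiplies both $H$ and the edge by $s^2s'$ (replace $C$ by $s'C$). We may therefore assume $\|L\|=\|\mathcal B\|=1$.

In the appendices $G$ is a variable, $\xi$ is an $n\times m$ standard Gaussian matrix, and $\langle\cdot,\cdot\rangle$ is the trace inner product. For $E\in\mathbb R^{n\times m}$, write $\tilde E=I_K\otimes E$. For $K\times K$ matrices $\Gamma,\Gamma'$ and $M$ of the appropriate size,

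$$\bar\Gamma\tilde E=\tilde E\bar\Gamma,\quad\tau(\bar\Gamma M\bar\Gamma')=\Gamma\tau(M)\Gamma',\quad\mathbb E\,\tilde\xi M\tilde\xi^\top=\overline{\tau(M)},\quad\mathbb E\,\tilde\xi^\top M\tilde\xi=\overline{\tau(M)}.\tag{12}$$

Put $V=L\tilde G$, so that $H(G)=A+V\mathcal BV^\top$. Let $\lambda(G)=\lambda_{\max}(H(G))$ and $\ell(G)=\|V\mathcal B\|$. The function $\ell$ is convex and 1-Lipschitz, and

$$|\lambda(G+E)-\lambda(G)|\le2\ell(G)\|E\|_F+\|E\|_F^2.\tag{13}$$

In particular, $\|\nabla\lambda\|_F\le2\ell$ almost everywhere.

**Definition 2 (Interpolating program).** Suppose that $\mathcal B$ is invertible. Let $0<t\le1$ and $x=(z,T,C)$, where $T$ and $C$ are symmetric $K\times K$ matrices, $C\succ0$, and $\bar C\succ\mathcal B$. Put $S=C^{-1}$ and

$$\mathcal D=\begin{pmatrix}zI-H(G)-\Phi(T)&-V\mathcal B\\-\mathcal BV^\top&\bar C-\mathcal B\end{pmatrix},\qquad\mathcal M=\begin{pmatrix}zI-A-\Phi(T)&-V\\-V^\top&\mathcal B^{-1}-\bar S\end{pmatrix}.$$

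Since $(\mathcal B^{-1}-\bar S)^{-1}=\mathcal B_C=\bar C(\bar C-\mathcal B)^{-1}\mathcal B$, both matrices have the Schur complement

$$D=zI-A-\Phi(T)-V\mathcal B_CV^\top.$$

If $\mathcal D\succ0$, then $R=\mathcal M^{-1}$ exists, and block inversion gives

$$R_{11}=D^{-1}=(\mathcal D^{-1})_{11},\qquad R_{22}=\mathcal B_C+\mathcal B_CV^\top D^{-1}V\mathcal B_C=\bar C(\mathcal D^{-1})_{22}\bar C-\bar C.\tag{14}$$

We call $x$ *feasible* if $\mathcal D\succ0$ and

$$\Delta_1:=T-t\tau(R_{22})\succ0,\qquad\Delta_2:=S-t\Phi^*(R_{11})\succ0.$$

For $0<\varepsilon<1/(2K)$, let $F_\varepsilon(t,G)$ be the infimum over feasible $x$ of

$$f=z-\varepsilon\log\det\Delta_1-\varepsilon\log\det(C\Delta_2C).$$

**Fact 1 (Gaussian inequalities).**

(a) [21, Proposition 10.1] For fixed matrices $U,U'$, we have $\mathbb E\|U\xi U'\|\le\|U\|\|U'\|_F+\|U\|_F\|U'\|$.

(b) [22] For locally Lipschitz $\varphi$, we have $\operatorname{Var}\varphi(\xi)\le\mathbb E\|\nabla\varphi(\xi)\|_F^2$.

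(c) [22] If $\Omega$ is closed and $\mathbb P(\xi\in\Omega)\ge\frac12$, then $\xi$ is within Frobenius distance $\delta$ of $\Omega$ with probability at least $1-\frac12e^{-\delta^2/2}$.

**Fact 2.** Let $J$ and $M\succ0$ depend affinely on a real parameter, and put $Z=\dot J-\dot MM^{-1}J$. Then

$$(J^\top M^{-1}J)'=\dot J^\top M^{-1}J+J^\top M^{-1}Z,\qquad(J^\top M^{-1}J)''=2Z^\top M^{-1}Z\succeq0.$$

**Fact 3.** In the setting of Definition 2, the following hold.

(a) The function $f$ has a unique minimizer, its Hessian in $x$ is positive definite, and $F_\varepsilon$ is smooth on $(0,1]\times\mathbb R^{n\times m}$.

(b) Uniformly on compact subsets of $(0,1]\times\mathbb R^{n\times m}$,

$$|F_\varepsilon(t,G)-\lambda(G)|\le(1+4m+4d)\sqrt t\,(1+\|G\|_F)+O(\varepsilon).$$

(c) $F_\varepsilon(1,0)\to\rho(A,L,\mathcal B)$ as $\varepsilon\to0$.

Facts 2 and 3 are proved in Appendix B. Now put

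$$k=K^2+K+1,\qquad\alpha=2\sqrt K(1+\sqrt{2k}),\qquad\omega=\|\Phi(\tau(\mathcal B^2))\|^{1/2}+\|\Phi^*(I)\|^{1/2}.$$

Steps 1–5 prove that

$$|\mathbb E\lambda(\xi)-\rho(A,L,\mathcal B)|\le2(\alpha+\sqrt k)\,\mathbb E\ell(\xi)+\alpha\omega+\sqrt k.\tag{15}$$

Steps 6 and 7 deduce the theorems.

**1) Problem reduction.** Add a zero row and a zero column to every block $B_{ab}$, and add one column to $G$. This changes no term of (15). Next, replace $\mathcal B$ by $\mathcal B+\eta I$, which is invertible for small $\eta>0$.

By (3), $\mathcal B_C$ is increasing in $\mathcal B$, so the edge does not decrease. Each admissible pair remains admissible for small $\eta$, because its defining inequalities are strict. Hence the edge converges to its original value as $\eta\to0$. The other terms of (15) are continuous in $\mathcal B$.

After normalizing again, we may thus assume that $\mathcal B$ is invertible and that the last diagonal entries of its blocks form the matrix $\eta I_K$ for some $\eta>0$. Every feasible point then has $C\succ\eta I$, and so

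$$\operatorname{tr}\Delta_2\le\operatorname{tr}S\le K/\eta.\tag{16}$$

**2) Derivatives of the interpolation.** Fix $(t,G)$ and evaluate all quantities at the minimizer. Define

$$Q_i=\varepsilon\Delta_i^{-1},\qquad\Xi=\operatorname{diag}(\Phi(Q_2),\bar Q_1)\succ0,\qquad\Pi=\sqrt t\,R\,\Xi^{1/2},\qquad P=\Pi\Pi^\top.$$

Let $\Pi_1,\Pi_2$ be the two block rows of $\Pi$, and let $p=\|\Pi_2\|_F$. Since $dR=-R\,d\mathcal M\,R$,

$$df=dz-\langle Q_1,dT\rangle-\langle Q_2-2\varepsilon C,dS\rangle-\langle P,d\mathcal M\rangle+\langle\Xi,R\rangle\,dt.$$

Stationarity in $z$, $T$, and $S$ gives

$$\operatorname{tr}P_{11}=1,\qquad Q_1=\Phi^*(P_{11}),\qquad Q_2=\tau(P_{22})+2\varepsilon C.\tag{17}$$

It follows that

$$\|\Pi_1\|_F=1,\qquad\|\bar Q_1^{-1/2}L^\top\Pi_1\|_F^2=K,\qquad\|\bar Q_2^{-1/2}\Pi_2\|_F^2\le K.\tag{18}$$

The time derivative is

$$\partial_tF_\varepsilon=\langle\Xi,R\rangle=\langle Q_1,\tau(R_{22})\rangle+\langle Q_2,\Phi^*(R_{11})\rangle.\tag{19}$$

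For a direction $E\in\mathbb R^{n\times m}$, put

$$\mathcal X_E=\begin{pmatrix}0&L\tilde E\\\tilde E^\top L^\top&0\end{pmatrix},\qquad q(E)=\operatorname{tr}(P\mathcal X_ER\mathcal X_E).$$

When $G$ moves in direction $E$ with $x$ fixed, $\ddot R=2R\mathcal X_ER\mathcal X_ER$. Therefore

$$f_{GG}[E,E]=2q(E)+\varepsilon\sum_{i=1}^2\|\Delta_i^{-1/2}\dot\Delta_i\Delta_i^{-1/2}\|_F^2.$$

The pair $(\dot\Delta_1,\dot\Delta_2)$ is linear in $E$ and lies in a space of dimension $k-1$. Also $\nabla^2F_\varepsilon=f_{GG}-f_{Gx}f_{xx}^{-1}f_{xG}$, and $x$ has $k$ coordinates. Hence

$$\nabla^2F_\varepsilon=2q+q_+-q_-,\tag{20}$$

where $q_+$ and $q_-$ are positive semidefinite quadratic forms of rank at most $k$.

**3) Approximate heat equation.** The trace of the form $q$ is $\mathbb Eq(\xi)$. By (12),

$$\operatorname{tr}q=\langle\Phi^*(P_{11}),\tau(R_{22})\rangle+\langle\tau(P_{22}),\Phi^*(R_{11})\rangle+2\zeta,\qquad\zeta=\mathbb E\operatorname{tr}(P_{21}L\tilde\xi R_{21}L\tilde\xi).$$

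Comparing with (17) and (19), the main terms cancel:

$$\partial_tF_\varepsilon-\operatorname{tr}q=2\varepsilon\langle C,\Phi^*(R_{11})\rangle-2\zeta.$$

The inner product lies in $[0,K/t]$, because $R_{11}\succ0$ and $\Delta_2\succ0$.

To bound $\zeta$, put $U=\bar Q_2^{-1/2}P_{21}L$ and $U'=R_{21}L\bar Q_2^{1/2}$. For an $m\times n$ matrix $M$, we have $\mathbb E\,\xi M\xi=M^\top$. Together with (12), this gives

$$\zeta=\mathbb E\operatorname{tr}(U\tilde\xi U'\tilde\xi)=\sum_{a,b}\langle U_{ab},U'_{ba}\rangle.$$

By (18), $\|U\|_F\le\sqrt K$. Since $P=tR\Xi R$, we also have $t\|U'\|_F^2\le\operatorname{tr}P_{22}=p^2$. Thus

$$|\partial_tF_\varepsilon-\operatorname{tr}q|\le2p\sqrt{K/t}+2K\varepsilon/t.\tag{21}$$

We next bound the contribution of a few directions to $\operatorname{tr}q$. Since $R=t^{-1/2}\Pi\,\Xi^{-1/2}$,

$$|q(E)|\le t^{-1/2}\|\Pi^\top\mathcal X_E\Pi\|_F\,\|\Xi^{-1/2}\mathcal X_E\Pi\|_F.$$

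The two block rows of $\Xi^{-1/2}\mathcal X_E\Pi$ are

$$\big(\Phi(Q_2)^{-1/2}L\bar Q_2^{1/2}\big)\tilde E\,\bar Q_2^{-1/2}\Pi_2\qquad\text{and}\qquad\tilde E^\top\bar Q_1^{-1/2}L^\top\Pi_1.$$

The matrix in parentheses has orthonormal rows. So (18) gives $\|\Xi^{-1/2}\mathcal X_E\Pi\|_F\le\sqrt{2K}$ whenever $\|E\|_F=1$. Moreover, every orthonormal family $(E_i)$ satisfies

$$\sum_i\|\Pi^\top\mathcal X_{E_i}\Pi\|_F^2\le4\,\mathbb E\|\Pi_1^\top L\tilde\xi\,\Pi_2\|_F^2=4\langle P_{11},\Phi(\tau(P_{22}))\rangle\le4p^2.$$

If the family has at most $k$ members, Cauchy–Schwarz yields

$$\sum_i|q(E_i)|\le2p\sqrt{2Kk/t}.\tag{22}$$

**4) Bound on $p$.** Multiply the second block row of $\mathcal M\Pi=\sqrt t\,\Xi^{1/2}$ by $\mathcal B$. This gives

$$\Pi_2=\mathcal BV^\top\Pi_1+\sqrt t\,[\,0,\ \mathcal B\bar Q_1^{1/2}\,]+\mathcal B\bar S\,\Pi_2.$$

The first term has Frobenius norm at most $\ell(G)$. For the second term, (17) gives

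$$\|\mathcal B\bar Q_1^{1/2}\|_F^2=\langle\Phi(\tau(\mathcal B^2)),P_{11}\rangle\le\|\Phi(\tau(\mathcal B^2))\|.$$

For the third term, $\tau(P_{22})\preceq Q_2$ gives

$$\|\bar S\,\Pi_2\|_F\le\|SQ_2^{1/2}\|_F\le\|\Delta_2Q_2^{1/2}\|_F+t\|\Phi^*(R_{11})Q_2^{1/2}\|_F.$$

By (16), $\|\Delta_2Q_2^{1/2}\|_F^2=\varepsilon\operatorname{tr}\Delta_2\le\varepsilon K/\eta$. Also $t\|R_{11}L\bar Q_2^{1/2}\|_F^2\le\operatorname{tr}P_{11}=1$. Hence, for every $\Gamma$ with $\|\Gamma\|_F=1$,

$$\langle\Gamma,\Phi^*(R_{11})Q_2^{1/2}\rangle=\langle L\bar\Gamma,R_{11}L\bar Q_2^{1/2}\rangle\le\|\Phi^*(I)\|^{1/2}t^{-1/2}.$$

Combining these estimates,

$$p\le\ell(G)+\sqrt t\,\omega+\sqrt{\varepsilon K/\eta}.\tag{23}$$

**5) Maximum principle.** Let

$$u(t,G)=\mathbb E\lambda(G+\sqrt t\,\xi),\qquad v(t,G)=\mathbb E\ell(G+\sqrt t\,\xi).$$

Both functions are smooth for $t>0$ and are annihilated by $\partial_t-\frac12\operatorname{tr}\nabla^2$. The function $v$ is convex in $G$, and $v\ge\ell$ by Jensen's inequality. Fix $\gamma>0$ and a sign $s\in\{1,-1\}$. Define

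$$\kappa=2(\alpha+\sqrt k)\sqrt t\,v+(\alpha\omega+\sqrt k)t+\gamma\big(1+\|G\|_F^2+(nm+1)t\big),\qquad\psi=s(F_\varepsilon-u)-\kappa.$$

By Fact 3(b) and (13),

$$|F_\varepsilon-u|\le c_0\sqrt t\,(1+\|G\|_F)+O(\varepsilon)$$

on compact sets, where $c_0$ depends only on $d,n,m$. Choose $g_0>0$ with $c_0(1+g_0)<\gamma g_0^2$. Then choose $t_0\in(0,1)$ with $c_0\sqrt{t_0}(1+g_0)<\gamma$. Consider the cylinder $[t_0,1]\times\{\|G\|_F\le g_0\}$. For small $\varepsilon$, we have $\psi<0$ at its points with $t=t_0$ or $\|G\|_F=g_0$.

Suppose that the maximum of $\psi$ on the cylinder is nonnegative. At a maximizer, we then have $\partial_t\psi\ge0$ and $\nabla^2\psi\preceq0$. Take the forms in (20) at this point. Let $\mathcal V=\ker q_-$ if $s=1$, and $\mathcal V=\ker q_+$ if $s=-1$. Then $\dim\mathcal V^\perp\le k$. For this fixed subspace, put

$$\mathcal H=\partial_t-\tfrac12\operatorname{tr}_{\mathcal V}\nabla^2,$$

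where the trace is restricted to $\mathcal V$. At the maximizer, $\mathcal H\psi\ge0$. We now bound the three parts of $\mathcal H\psi$ there.

First, $s(\nabla^2F_\varepsilon-2q)$ is positive semidefinite on $\mathcal V$. So (21)–(23) give

$$s\mathcal HF_\varepsilon\le|\partial_tF_\varepsilon-\operatorname{tr}q|+|\operatorname{tr}_{\mathcal V^\perp}q|\le\frac{\alpha v}{\sqrt t}+\alpha\omega+\alpha\sqrt{\frac{\varepsilon K}{\eta t_0}}+\frac{2K\varepsilon}{t_0}.$$

Second, let $\xi^\perp$ be the projection of $\xi$ onto $\mathcal V^\perp$. Gaussian integration by parts gives

$$|\mathcal Hu|=\tfrac12|\operatorname{tr}_{\mathcal V^\perp}\nabla^2u|=\frac{|\mathbb E\langle\nabla\lambda(G+\sqrt t\xi),\xi^\perp\rangle|}{2\sqrt t}\le\sqrt{\frac kt}\,(v+\sqrt t).$$

Here we used $\|\nabla\lambda\|_F\le2\ell$ and $\mathbb E\ell(G+\sqrt t\xi)^2\le v^2+t$, which follows from Fact 1(b).

Third, $\kappa$ is convex in $G$, so

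$$\mathcal H\kappa\ge\partial_t\kappa-\tfrac12\operatorname{tr}\nabla^2\kappa=\frac{(\alpha+\sqrt k)v}{\sqrt t}+\alpha\omega+\sqrt k+\gamma.$$

Together these give $\mathcal H\psi\le-\gamma+\alpha\sqrt{\varepsilon K/(\eta t_0)}+2K\varepsilon/t_0$. This is negative for small $\varepsilon$, a contradiction.

Hence $\psi(1,0)<0$ for both signs and all small $\varepsilon$. Let $\varepsilon\to0$, using Fact 3(c), and then let $\gamma\to0$. This proves (15).

**6) Expectation and tail bounds.** Write $\ell_0=\mathbb E\ell(\xi)$. By Fact 1(b), $\operatorname{Var}\ell\le1$ and $\operatorname{Var}\lambda\le4(\ell_0^2+1)$. By Chebyshev's inequality, the closed set

$$\Omega=\Big\{|\lambda-\mathbb E\lambda|\le4\sqrt{\ell_0^2+1},\ \ \ell\le\ell_0+2\Big\}$$

has probability at least $\frac12$. Fact 1(c) and (13) show that, with probability at least $1-\frac12e^{-\delta^2/2}$,

$$|\lambda-\mathbb E\lambda|\le4\sqrt{\ell_0^2+1}+2(\ell_0+2)\delta+\delta^2.\tag{24}$$

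For Theorem 2, we have $\mu=\|\mathcal B\|_F+\|L\|_F\ge2$ and $\omega\le\mu$. Let $\mathcal B^{(a)}$ be the $a$-th block row of $\mathcal B$. Applying Fact 1(a) to each term of $L\tilde\xi\mathcal B=\sum_aL_a\xi\mathcal B^{(a)}$ gives

$$\ell_0\le\sum_a\big(\|\mathcal B^{(a)}\|_F+\|L_a\|_F\big)\le\sqrt K\mu.$$

In particular, $\operatorname{Var}\lambda\le5K\mu^2$. Since $\alpha\le6.9K^{3/2}$ and $\sqrt k\le1.74K$, the right side of (15) is at most $25.1K^2\mu$. The right side of (24) is at most $(4.5+4\delta)\sqrt K\mu+\delta^2$. This proves Theorem 2.

For Theorem 1, use (4) with $\|\Sigma\|=\|B\|=1$. Then $k=7$, $\alpha\le13.42$, and $\omega=\nu=\|B\|_F+\sqrt r\ge2$. Also

$$\ell(\xi)=\max\{\|\Sigma^{1/2}\xi B\|,\ \|\Sigma^{1/2}\xi B^\top\|\}.$$

Fact 1(a), Fact 1(b), and (10) give $\ell_0\le\nu+1\le\frac32\nu$. The right side of (15) is therefore at most $(4\alpha+\frac72\sqrt7)\nu\le63\nu$. The right side of (24) is at most $(7+5\delta)\nu+\delta^2$. This proves the tail bound and the first inequality in (6).

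**7) Size of the leading term.** Keep $\|\Sigma\|=\|B\|=1$. For $C=(1+y)I$ with $y>0$, we have $h(C)\preceq(\|B\|_F^2/y)I$. So (5) holds for every $z>\|B\|_F^2/y+(1+y)r$. The choice $y=\|B\|_F/\sqrt r$ gives the upper bound in (7).

Conversely, suppose that (5) holds. Since $h(C)\succeq0$, we get $z>0$ and $C\prec cI$, where $c=z/r$. Then $cI\succ\mathcal B$, so $z>r$. The eigenvalues of $\mathcal B$ are $\pm\beta_j$, where $\beta_j$ are the singular values of $B$. Hence

$$2z>\operatorname{tr}h(C)\ge\sum_j\beta_j^2\Big(\frac1{c-\beta_j}+\frac1{c+\beta_j}\Big)\ge\frac{2\|B\|_F^2\,r}{z}.$$

This proves the lower bound in (7). It implies $\rho\ge\sqrt r\,\nu/2$, which is the second inequality in (6). ∎

## Appendix B: Proof of Facts

### A. Proof of Fact 2

Put $U=M^{-1}J$. Then $\dot U=M^{-1}Z$ and $\dot Z=-\dot M\dot U$. Thus $(J^\top U)'=\dot J^\top U+U^\top Z$. Differentiating again gives $Z^\top\dot U+\dot U^\top Z=2Z^\top M^{-1}Z$. ∎

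### B. Proof of Fact 3

*Convexity.* Put $J_1=\binom{0}{\bar C}$ and $J_2=\binom{L\bar C}{0}$. By (14),

$$N_1:=\Delta_1=T+tmC-t\tau(J_1^\top\mathcal D^{-1}J_1),\qquad N_2:=C\Delta_2C=C-t\tau(J_2^\top\mathcal D^{-1}J_2).$$

The matrices $\mathcal D,J_1,J_2$ are affine in $x$. By Fact 2, $N_1$ and $N_2$ are concave, so the feasible set is open and convex. Along a line in $x$, with $Z_i=\dot J_i-\dot{\mathcal D}\mathcal D^{-1}J_i$,

$$f''=\varepsilon\sum_{i=1}^2\Big(\|N_i^{-1/2}\dot N_iN_i^{-1/2}\|_F^2+2t\langle N_i^{-1},\tau(Z_i^\top\mathcal D^{-1}Z_i)\rangle\Big)\ge0.$$

Suppose that $f''=0$. Then $\dot N_i=0$ and $Z_i=0$ for $i=1,2$. Fact 2 gives $0=\dot N_2=\dot C\Delta_2C$, so $\dot C=0$. It then gives $0=\dot N_1=\dot T$. Finally, $Z_2=0$ reads $\dot zD^{-1}L\bar C=0$, so $\dot z=0$. The Hessian of $f$ in $x$ is therefore positive definite.

*A feasible point.* Put $g=1+\|G\|_F$ and choose

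$$C=\frac{2g}{\sqrt t}I,\qquad T=4m\sqrt t\,g\,I,\qquad z=\lambda(G)+(1+4m+4d)\sqrt t\,g.$$

Then $\|V\|\le g$ and $\|\mathcal B_C-\mathcal B\|\le\sqrt t/g\le1$, so $D\succeq4d\sqrt t\,g\,I$. Since $\Phi^*(I)\preceq dI$, we get $t\Phi^*(R_{11})\preceq S/2$. By (14), $\|R_{22}\|\le2+g/\sqrt t\le3g/\sqrt t$. Hence

$$N_1\succeq m\sqrt t\,g\,I,\qquad N_2\succeq(g/\sqrt t)I.$$

This point is feasible and has $f\le z$, which proves the upper bound on $F_\varepsilon$ in (b).

*A lower bound.* Let $x$ be feasible. Put $T'=T-t\tau(\mathcal B)$ and $H_t=H(G)+t\Phi(\tau(\mathcal B))$. Since $R_{22}\succeq\mathcal B_C\succeq\mathcal B$,

$$0\prec N_1\preceq T',\qquad0\prec D\preceq zI-H_t-\Phi(T').$$

In particular, $z>\lambda_{\max}(H_t)\ge\lambda(G)-tm$. Taking traces gives $\langle T',\Phi^*(I)\rangle\le zd-\operatorname{tr}H_t$. Also

$$C^{-1}\succ t\Phi^*(D^{-1})\succeq\frac{t\,\Phi^*(I)}{|z|+\|H_t\|}.$$

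The matrix $\Phi^*(I)$ is the Gram matrix of $L_1,\dots,L_K$, so it is positive definite. Hence $\|T'\|$ and $\|C\|$ are at most $c_1(1+|z|)$, where $c_1$ is uniform on compact sets of $(t,G)$. Since $N_2\preceq C$,

$$f\ge z-2K\varepsilon\log\big(c_1(1+|z|)\big).\tag{25}$$

The right side is increasing in $z$. Thus $F_\varepsilon\ge\lambda(G)-tm-O(\varepsilon)$, which completes (b).

*Existence and smoothness.* Fix $\varepsilon,t,G$ and a sublevel set of $f$. By (25) and the preceding bounds, $z$, $T$, and $C$ are bounded on this set. Then $N_1$ and $N_2$ are bounded, and their determinants are bounded away from zero. So $N_1$, $N_2$, and $C\succeq N_2$ are uniformly positive definite.

Feasibility also gives

$$t\operatorname{tr}\big(LL^\top(\mathcal D^{-1})_{11}\big)\le\operatorname{tr}C^{-1},\qquad t\operatorname{tr}\big(\bar C(\mathcal D^{-1})_{22}\bar C\big)\le\operatorname{tr}(T+tmC).$$

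Since $LL^\top\succ0$, the positive definite matrix $\mathcal D^{-1}$ is bounded. The sublevel set is therefore a compact subset of the feasible set.

A minimizer exists, and by strict convexity it is the only critical point. Feasibility is an open condition in $(t,G,x)$, so the implicit function theorem shows that the minimizer is smooth in $(t,G)$. This proves (a).

*The value at $(1,0)$.* Here $V=0$ and $R_{22}=\mathcal B_C$. If $(z,T,C)$ is feasible, then $T\succ\tau(\mathcal B_C)$, so $(z,C)$ is admissible. By (25), $\liminf_{\varepsilon\to0}F_\varepsilon(1,0)\ge\rho(A,L,\mathcal B)$.

Conversely, if $(z,C)$ is admissible, then $(z,\tau(\mathcal B_C)+yI,C)$ is feasible for small $y>0$. Hence $\limsup_{\varepsilon\to0}F_\varepsilon(1,0)\le z$. This proves (c). ∎
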